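# Finding a Nonzero Stationary Point of Rank-One Nonnegative Factorization Is PLS-Complete, Even for Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one Nonnegative Factorization (NF) approximates a real matrix by the outer product of two nonnegative vectors. Gillis and Glineur proved it NP-hard, using the matrix of a bipartite graph with entries $1$ on edges and $-d$ on non-edges. They then turned to its stationary points, which include the maximal bicliques when $d$ is at least the number of vertices.

We prove that, for every fixed rational $d\ge1$, approximating any nonzero stationary point of this problem to an accuracy given in binary is PLS-complete. Merely listing the nonzero rows of such a point is PLS-hard. Saddle points are accepted, and no initial point or objective value is prescribed. The case $d=1$ covers matrices with entries $\pm1$. In contrast, finding a stationary point of a quadratic program over a box lies in CLS, a class believed to be strictly smaller than PLS.

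## 1 Introduction

*Rank-one Nonnegative Factorization* is the following problem: given a real matrix $M$, solve
$$\min_{v\ge0,\;w\ge0}\|M-vw^T\|_F^2. \tag{NF}$$
It is the subproblem met in Nonnegative Matrix Factorization (NMF) when all rank-one terms but one are fixed. Hierarchical Alternating Least Squares (HALS) treats it by optimizing $v$ and $w$ in turn.

Gillis and Glineur [8] studied the instances
$$M_d=(1+d)M_b-d\,\mathbf 1\mathbf 1^T,$$
where $M_b$ is the biadjacency matrix of a bipartite graph. Following them, we call this problem (NF-1d). They proved that global minimization is NP-hard. They also proved that maximal bicliques are stationary when $M_b$ is $m\times n$ and $d>\max(m,n)-1$. Their biclique algorithm pursues a nonzero stationary point while increasing $d$, starting from $d=1$ in their experiments.

Can a nonzero stationary point always be computed efficiently? One exists as soon as $M$ has a positive entry. For $d=0$ it is supplied by the Perron–Frobenius theorem, and for large $d$ by a greedy algorithm. We show that the problem is hard in between.

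**Theorem 1.** *Fix a rational number $d\ge1$.*

*(a) Given a bipartite graph with at least one edge and a rational $\epsilon>0$ in binary, it is PLS-complete to compute a matrix within Frobenius distance $\epsilon$ of a nonzero stationary point $vw^T$ of (NF-1d).*

*(b) Given only the graph, it is PLS-hard to compute the set of nonzero rows of some nonzero stationary point.*

The reduction has to control every nonzero stationary point, however poor its objective value, while using only two different matrix entries.

Section 2 discusses earlier work and proves the upper bound. Section 3 expresses local search by a quadratic form with small coefficients. Section 4 places this form in a ring of seven blocks and converts the result into a graph. Section 5 analyzes the stationary points and proves Theorem 1.

## 2 Nonnegative Factorization (NF)

We write $|\cdot|$ for the Euclidean norm and $x_+=\max(0,x)$. By the Karush–Kuhn–Tucker (KKT) conditions [8], the nonzero stationary points of (NF) are the matrices $\sigma vw^T/(|v||w|)$ such that
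$$\sigma v=(Mw)_+,\qquad \sigma w=(M^Tv)_+,\qquad \sigma>0,\quad (v,w)\ne0. \tag{2.1}$$
These equations imply $|v|=|w|$.

### 2.1 Complexity

The class PLS [10] consists of local search problems in which an improving step can be found in polynomial time. Its canonical complete problem is the following.

> (LocalOpt) Given a Boolean circuit $S$ mapping bit strings to bit strings of the same length, and a circuit $U$ mapping them to nonnegative integers, find $\zeta$ with $U(S(\zeta))\le U(\zeta)$.

We call a search problem PLS-complete if it is equivalent to LocalOpt under polynomial-time reductions.

Global optimization is NP-hard for NMF [14], even in rank two [13], for (NF) [8], and for the related Pareto singular value problem [3]. These results do not address stationary points.

For smooth functions on bounded polytopes, computing an approximate KKT point is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [5]. This remains true for quadratics on a box [6] or a simplex [7]. See [2] for bilinear objectives and [4] for polynomially bounded coefficients. Stronger hardness is known for stronger solution concepts: local minimizers of quadratic programs are NP-hard to find [1], and second-order stationary points are PLS-hard to find [11].

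The closest first-order result we know is due to Hollender and Zampetakis [9]. They prove PLS-completeness for general bounded smooth functions on an unbounded domain. Their objective is specified by a program, whereas ours is a fixed polynomial determined by an unweighted graph.

### 2.2 Reduction to Local Search

We first show that a small residual implies proximity to an exact solution.

**Lemma 1.** *Given an integer matrix $M$ and a rational $\epsilon\in(0,1)$, one can compute in polynomial time a rational $\tau\in(0,1)$ with the following property. If $v,w\ge0$ are unit vectors, $\sigma\ge\epsilon$, and both equations in (2.1) hold up to $\tau$, then $\sigma vw^T$ is within $\epsilon$ of a nonzero stationary point.*

*Proof.* Let $W=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, let $x$ be $(v,w)$ scaled to have sum one, and put $I=\{i:(Wx)_i>0\}$. Note that $\sigma\le\|M\|_F+1$. Take a cell containing $(\sigma,x)$ in a dyadic grid of the nonnegative orthant. A mesh of polynomial bit length ensures that the first coordinate is positive on the cell, and that any exact solution in the cell is close enough.

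For $\sigma'$ in the first side of the cell, let $e(\sigma')$ be the least $e\ge0$ for which some $x'$ of sum one, with $(\sigma',x')$ in the cell, satisfies
$$(Wx'-\sigma'x')_i\le e\ \ (\text{all }i),\qquad(\sigma'x'-Wx')_i\le e\ \ (i\in I),\qquad\sigma'x'_i\le e\ \ (i\notin I).$$
This function is continuous, $e(\sigma)\le\tau$, and any zero gives an exact solution. By Cramer's rule, each value $e(\sigma')$ equals $f(\sigma')/g(\sigma')$ for one of finitely many pairs of integer polynomials of polynomial degree and bit length.

Let $\sigma^*$ be the smallest minimizer of $e$. It is an endpoint, or a root of a nonzero polynomial of the form $g$, $f\tilde g-\tilde fg$ or $f'g-fg'$. Otherwise $e$ would coincide near $\sigma^*$ with one rational function, which would have to be constant, contrary to the choice of $\sigma^*$.

Liouville's inequality [15, Ch. 3] says that a nonzero value of such a polynomial at a root of another has modulus at least $2^{-\mathrm{poly}}$. Thus $e(\sigma^*)$ is zero or at least $2^{-\mathrm{poly}}$, uniformly in the cell and in $I$. Choose $\tau$ below this bound. ∎

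**Theorem 2.** *For integer matrices with a positive entry, computing a matrix within $\epsilon$ of a nonzero stationary point of (NF) reduces to LocalOpt.*

*Proof.* Maximize $f=(v^TMw)_+^2/(|v|^2|w|^2)$ over pairs of nonzero vectors with entries in $\{0,\dots,2^b\}$ and $f\ge1$. A positive entry of $M$ gives an initial pair. A neighbor replaces $v$ by $(Mw)_+$, or $w$ by $(M^Tv)_+$, scaled to have largest entry $2^b$ and then rounded.

For unit vectors and $\sigma=v^TMw\ge1$,
$$|(Mw)_+-\sigma v|^2\le|(Mw)_+|^2-\sigma^2.$$
The right-hand side is the increase of $f$ before rounding. For a suitable polynomial $b$, every local optimum therefore satisfies the hypothesis of Lemma 1. ∎

## 3 A Quadratic Model of Local Search

Fix an instance of LocalOpt. We use several copies of a circuit that take turns, an idea going back to Krentel [12].

### 3.1 Registers and Conflicts

Consider a finite set of *values*, partitioned into *registers*, in which some pairs of distinct values *conflict*. A *configuration* $\xi$ consists of one value from each register, with no conflict. We identify it with its indicator vector.

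A *move* from $\xi$ is a value outside $\xi$ that conflicts with no value of $\xi$. Substituting it in its register gives another configuration.

**Lemma 2.** *One can construct in polynomial time such a system, a configuration $\xi^0$, and a symmetric nonnegative integer matrix $\Psi$ vanishing within registers, such that for every configuration $\xi$:*

1. *any two distinct moves conflict;*
2. *every move changes the score $\frac12\xi^T\Psi\xi$, and at most one increases it;*
3. *if no move increases the score, a solution of LocalOpt can be read from $\xi$.*

In the last case we call $\xi$ *terminal*.

*Proof.* Take a circuit of fan-in at most two that computes $S(\zeta)$, $U(\zeta)$ and the *test bit* $[U(S(\zeta))>U(\zeta)]$. Number its $T$ nodes in topological order. Make three copies, called banks, indexed modulo three. Each input node of bank $i+1$ has one incoming wire, from the corresponding output of $S$ in bank $i$.

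Each node is a register. Its values are *blank* and the assignments of bits to its incoming wires. Two nonblank values conflict if they belong to the same register, or if they disagree on a wire joining their nodes.

One more register, the clock, has the cyclically ordered values $(i,t)$, with $i\in\mathbb Z_3$ and $1\le t\le2T$. The value $(i,t)$ requires all of bank $i$ to be nonblank. It leaves one *active* node unconstrained, as follows.

- For $t\le T$, node $t$ of bank $i-1$ is active and is being erased. The earlier nodes of that bank are blank, the later ones are nonblank, and bank $i+1$ is blank.
- For $t>T$, node $t-T$ of bank $i+1$ is active and is being written. The earlier nodes of that bank are nonblank, the later ones are blank, bank $i-1$ is blank, and the test bit of bank $i$ is one.

A clock value conflicts with every value violating its requirements, and with all other clock values except its two neighbors.

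Call the current step *done* if the active node has been erased or written, respectively, and *pending* otherwise. The next clock value requires this step to be done, and the previous one requires it to be pending. Only the clock and the active node can move.

If the step is pending, exactly one move completes it, and the only other possible move turns the clock back. If the step is done, a move either undoes it or advances the clock. Advancing is possible unless $t=T$ and the test bit is zero. In both situations distinct moves conflict.

Let $\zeta$ be the input of bank $i$, and define the score as
$$4T\,U(\zeta)+2t+[\text{done}].$$
This is a sum of nonnegative integers attached to pairs consisting of a clock value and a node value, which defines $\Psi$. Completing a step or advancing the clock increases the score. For the passage from $(i,2T)$ to $(i+1,1)$, this holds because $U$ increases by at least one. All other moves reverse one of these.

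Hence a terminal configuration has test bit zero, and $\zeta$ is a solution. For $\xi^0$, take clock $(0,T)$, evaluate bank $0$ on the zero string, and leave the other banks blank. ∎

### 3.2 Fractional Configurations

Let $\nu$ be the number of values, $C$ the $0/1$ conflict matrix and $H$ the largest entry of $\Psi$. Write $G_b$ for the register of $b$, and $y(G)=\sum_{b\in G}y_b$. Set
$$\varphi_j=\frac{32^{1-j}}{10^4\nu^2}\quad(1\le j\le7),\qquad\gamma=\tfrac32\,4^{-h}\le\frac{\varphi_7}{100\nu^2H^2},$$
where $h$ is the least integer satisfying the inequality.

**Lemma 3.** *Let $y\ge0$ and $g_b=y(G_b)-1+(Cy)_b-\gamma(\Psi y)_b$. Suppose that $|y(G)-1|\le1/(8\nu)$ for every register, that $g_b\ge-\gamma/8$ for every $b$, and that $g_b\le\gamma/8$ whenever $y_b>0$. Then the support of $y$ is a terminal configuration.*

*Proof.* Put $\rho=1/(12\nu H)$, so that $0\le\gamma(\Psi y)_b\le\rho/4$. Let $\xi$ contain a value of largest mass from each register. These masses are at least $1/(2\nu)$. If $y_b>0$, then
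$$(Cy)_b\le|y(G_b)-1|+\rho/4+\gamma/8<1/(2\nu). \tag{3.1}$$
Thus $\xi$ is a configuration, every other supported value is a move, and $(Cy)_a=0$ for $a\in\xi$. From $|g_a|\le\gamma/8$ we get $|y(G)-1|\le\rho/2$. Then (3.1) improves to $(Cy)_b\le\rho$.

Let a move $b$ replace $a$ and change the score by the nonzero integer $\Delta_b$. Suppose that all other moves have mass at most $\rho$. Outside $G_b$, the $\ell_1$ distance from $y$ to $\xi$ is then at most $3\nu\rho$. Hence $(\Psi y)_b-(\Psi y)_a$ is within $1/4$ of $\Delta_b$. Comparing $g_b$ with $g_a$ gives
$$|g_b-(Cy)_b+\gamma\Delta_b|\le3\gamma/8. \tag{3.2}$$

If a move $b$ had mass greater than $\rho$, all other moves would be unsupported, since they conflict with it. Then $(Cy)_b=0$, and (3.2) would contradict $|g_b|\le\gamma/8$. So (3.2) holds for all moves.

Moves with $\Delta_b<0$ have $g_b\ge5\gamma/8$ and are unsupported. A move with $\Delta_b>0$ would then have $(Cy)_b=0$ and $g_b\le-5\gamma/8$, which is impossible. ∎

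### 3.3 Small Coefficients

The entries of $\gamma\Psi$ have exponentially different sizes. We produce them with the *chain* form
$$\mathrm{Ch}_n(t_0,\dots,t_n)=\tfrac34e_1^2+\sum_{i=2}^ne_i^2,\qquad e_i=2t_i-t_{i-1}.$$
Since $t_n-2^{-n}t_0=\sum_i2^{i-n-1}e_i$, the Cauchy–Schwarz inequality and its equality case give
$$\min_{t_1,\dots,t_{n-1}}\mathrm{Ch}_n=3(t_n-2^{-n}t_0)^2. \tag{3.3}$$

**Lemma 4.** *One can construct in polynomial time a quadratic form*
$$Z(y,z)=(z-Ly)^TB(z-Ly)-\gamma y^T\Psi y,\qquad B\succeq\tfrac12I,\quad L\ge0,$$
*whose matrix entries are polynomially bounded multiples of $1/4$, with nonnegative diagonal.*

*Proof.* For two values $a,b$ and an integer $n\ge1$, consider
$$\mathrm{Ch}_n(y_a,t_1,\dots,t_n)+\mathrm{Ch}_n(y_b,t'_1,\dots,t'_n)+t_n^2+t_n'^2-4t_nt'_n.$$
When $y_a=y_b=0$, (3.3) shows that this is at least two thirds of the sum of the chains, hence at least $\frac12(|t|^2+|t'|^2)$. In general its minimum has $t_n=2^{-n}(y_a+y_b/2)$ and $t'_n=2^{-n}(y_b+y_a/2)$, and equals $-3\cdot4^{-n}y_ay_b$.

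For each unordered pair, write $\Psi_{ab}$ in base four. For each unit of the digit of $4^i$, add one such form with $n=h-i$ and new variables. Let $Z$ be the sum and $z$ the vector of new variables. All off-diagonal entries of $Z$ are nonpositive. Its positive definite block $B$ therefore has a nonnegative inverse, and $L\ge0$. ∎

## 4 Construction of the Graph

Lemma 3 says nothing about KKT points at which the registers are far from full. To eliminate these, we arrange seven blocks in a ring and put the registers in the last one.

Blocks $1,\dots,6$ offer successively better rank-one approximations. Block $7$, entered in configuration $\xi^0$, is better still. However, block $7$ in a state to which Lemma 3 does not apply is worse than block $1$. The error can therefore be decreased everywhere along the ring unless the registers hold a solution.

### 4.1 Definitions and Notation

Let $k$ be an integer and $\delta=2^{-k}$. There are seven *clusters* of variables, indexed cyclically by $1,\dots,7$. Each contains

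- a chain $t_0,\dots,t_k$, with *head* $s=t_0$ and *tail* $\ell=t_k$;
- two *twins* $c,c'$;
- a *hub* $r$.

Cluster $7$ also contains $y$ and $z$. Variables other than hubs are *ordinary*, and $\Sigma_j$ is the sum of the ordinary variables of cluster $j$. Two clusters are *far* if their cyclic distance is at least two.

Let $N$ be the total number of variables, and set
$$\eta=1/N,\qquad\beta=1-\eta^2,\qquad\kappa=N^{-4},\qquad\omega=N^{-c_0}.$$
**Convention.** The symbols $O(\cdot)$ and $\lesssim$ hide a factor bounded by a constant power of $N$. In Lemmas 7 and 8 this power does not depend on $c_0$. We fix the integer constant $c_0$ large enough for those lemmas and for $24\omega^2\le\kappa\varphi_7$. We then take $k$ large enough that each of the finitely many factors $O(\delta)$ below is at most $\gamma/8$. A polynomial $k$ suffices, because $N$ grows linearly with $k$.

We identify quadratic forms with their symmetric matrices. On cluster $j$, define
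$$\begin{aligned}
Q_j&=\mathrm{Ch}_k(t)+\varphi_j\ell^2\qquad(j\le6),\\
Q_7&=\mathrm{Ch}_k(t)+\varphi_7\ell^2+\textstyle\sum_G(y(G)-\ell)^2+y^TCy+Z(y,z),\\
E_j&=(\beta r-\eta\Sigma_j)^2/\beta+c^2+c'^2+\kappa Q_j.
\end{aligned}$$
Put $\pi_\alpha=\eta$ for hubs and $\pi_\alpha=1$ for ordinary variables. The symmetric $N\times N$ matrix $A$ has diagonal blocks $I-E_j$. Its other entries are zero, with three exceptions.

- **Links.** The tail of cluster $j$ has entry $\omega$ with the twin $c$ of cluster $j+1$, and entry $-\omega$ with the twin $c'$.
- **Guards.** Every ordinary variable of cluster $6$ has entry $-\kappa$ with every $y_b$, $b\notin\xi^0$.
- **Far pairs.** Variables $\alpha,\alpha'$ in far clusters have entry $-d\,\pi_\alpha\pi_{\alpha'}$.

The numbers $\mu_{\alpha\alpha'}=A_{\alpha\alpha'}/(\pi_\alpha\pi_{\alpha'})$ lie in $[-d,1]$ and have a polynomially bounded common denominator. A hub has $\mu=1$ with its whole cluster and $\mu=0$ with the adjacent clusters.

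On two adjacent clusters, $A$ differs from a $0/1$ diagonal matrix by at most a constant times $N^{-1/2}$ in spectral norm. Hence
$$\sigma I+A\succeq\tfrac14I\quad\text{on any two adjacent clusters, if }\sigma\ge\tfrac34. \tag{4.1}$$

**Lemma 5.** *Let $x\ge0$ be a nonzero vector on cluster $j$. Then $E_j(x)>0$ and $E_j(x)\ge\kappa\varphi_7\ell^2/2$. Moreover,*
$$E_j(x)\ge\tfrac12\kappa\varphi_j\delta^2s^2\quad(j\le6),\qquad E_7(x)\ge\kappa\Big[3(\ell-\delta s)^2+\tfrac12\sum_G(y(G)-\ell)^2\Big].$$
*If $E_j(x)\lesssim\delta^2|x|^2$, then $\ell\lesssim\delta|x|$ and $s\ge|x|/2$.*

*Proof.* The choice of $\gamma$ gives
$$\gamma y^T\Psi y\le\gamma H\nu\sum_Gy(G)^2\le\tfrac12\sum_G(y(G)-\ell)^2+\tfrac12\varphi_7\ell^2.$$
The lower bounds follow from this, (3.3) and Lemma 4. If $E_j(x)=0$, then $\ell$ and all the $e_i$ vanish, and successively so do all variables.

Under the last hypothesis, $\ell,c,c',y,z$, the $e_i$ and $\beta r-\eta\Sigma_j$ are all $O(\delta|x|)$. Up to such errors, $t_i=2^{-i}s$ and $r=2\eta s/\beta$. This gives $s\ge|x|/2$. ∎

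### 4.2 Removing the Weights

Let $D$ be a polynomially bounded common denominator of the numbers $(1-\mu_{\alpha\alpha'})/(1+d)$.

**Lemma 6.** *Let $P\ge D^2$ be prime. For each $\mu=\mu_{\alpha\alpha'}$ there is an explicit symmetric $\{1,-d\}$ matrix of order $DP^2$ in which every row has mean $\mu$. It differs from $\mu\mathbf 1\mathbf 1^T$ by at most $2(1+d)DP^{3/2}$ in spectral norm.*

*Proof.* Index the rows and columns by $(i,\lambda)\in\mathbb Z_D\times\mathbb F_P^2$. Regard $\langle\lambda,\lambda'\rangle$ as an integer in $[0,P)$. Put $-d$ exactly where the residue of $i+i'+\langle\lambda,\lambda'\rangle$ modulo $D$ is less than $D(1-\mu)/(1+d)$. All row means are $\mu$.

Expand the entries in characters $\chi$ of $\mathbb Z_D$. The terms have mutually orthogonal row spaces and column spaces. A term with $\chi\ne1$ has norm at most $(1+d)D$ times the norm of $X_\chi=[\chi(\langle\lambda,\lambda'\rangle)]$.

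Now expand the restriction of $\chi$ to $\{0,\dots,P-1\}$ in additive characters of $\mathbb F_P$. The constant coefficient has modulus at most $D/P$. By Parseval's identity, the moduli of the other coefficients sum to at most $\sqrt P$, and each multiplies a Fourier matrix of norm $P$. Thus $\|X_\chi\|_2\le DP+P^{3/2}\le2P^{3/2}$. ∎

Let $P$ be the least prime exceeding both $D^2$ and $16d^2(1+d)^2N^{12}$. Take one copy of each hub and $N^2$ copies of each ordinary variable. Between copies of $\alpha$ and $\alpha'$, place the matrix of Lemma 6. The result is our matrix $M_d$. It is symmetric and can be built in polynomial time.

With $K=N^2DP^2$, there are $\pi_\alpha^2K$ rows of *type* $\alpha$. Replacing each block by its mean gives a matrix $\bar M$. The difference $M_d-\bar M$ annihilates all vectors that are constant on types, and
$$\|M_d-\bar M\|_2\le\frac{2(1+d)NK}{\sqrt P}<\frac K{2dN^5}. \tag{4.2}$$

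## 5 Stationary Points of (NF-1d)

Fix any nonzero stationary point of $M_d$, written as
$$\sigma K\hat v=(M_d\hat w)_+,\qquad\sigma K\hat w=(M_d\hat v)_+,\qquad\sigma>0.$$

### 5.1 Supports

**Lemma 7.** *There are $v,w\ge0$ such that $\hat v$ and $\hat w$ equal $v_\alpha/\pi_\alpha$ and $w_\alpha/\pi_\alpha$ on each type $\alpha$, and*
$$\sigma v=(Aw)_+,\qquad\sigma w=(Av)_+,\qquad\eta^2\le\sigma\le N. \tag{5.1}$$
*The clusters on which $v+w$ is nonzero form a cyclic interval of at most three clusters.*

*Proof.* Let $Kp_j$ and $Kq_j$ be the sums of $\hat v$ and $\hat w$ over cluster $j$. Let $q_j^{\rm far}$ be the sum of the $q_i$ over clusters far from $j$. Averaging the hub rows gives a lower bound on $p_j$, and bounding all non-far entries by one gives an upper bound:
$$\eta^2(q_j-dq_j^{\rm far})\le\sigma p_j\le N(q_{j-1}+q_j+q_{j+1}-dq_j^{\rm far})_+. \tag{5.2}$$
The same holds with $p$ and $q$ exchanged.

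Since $d\ge1$, if $p_j>0$ then clusters $j-1,j,j+1$ carry more than half of $q$. Any two clusters supporting $p$ are therefore at distance at most two. On a cycle of length seven, $p$ is thus supported within three consecutive clusters, and so is $q$. The two supports lie together within five consecutive clusters.

For this proof only, label the first occupied cluster $0$, and assume by symmetry that $p_0>0$. Then $p$ is supported in $\{0,1,2\}$, and $q_0+q_1>0$. There are two cases.

*Case A: $q$ is also supported in $\{0,1,2\}$.* We have $\sigma(p_1+q_1)\ge\eta^2(p_1+q_1)$, so $\sigma\ge\eta^2$ if cluster $1$ is occupied. If it is not, $p_0>0$ gives $q_0>dq_2$, hence $p_2=0$, hence $q_2=0$. Only cluster $0$ is then occupied, and again $\sigma\ge\eta^2$.

*Case B: $q$ is supported in $\{1,2,3\}$, with $q_1,q_3>0$.* Put $\theta=\sigma/\eta^2$. From (5.2),
$$p_1\le\theta q_1,\qquad q_2\le\theta p_2,\qquad q_1-dq_3\le\theta p_1,\qquad p_2-dp_0\le\theta q_2.$$
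Also $\sigma p_0\le N(q_1-dq_3)_+$, so $p_0\le N^3p_1$. Similarly $q_3\le N^3q_2$. Consequently
$$q_1+p_2\le(\theta^2+dN^3\theta)(q_1+p_2),$$
which gives $\sigma\ge1/(2dN^5)$.

In both cases $\sigma K>\|M_d-\bar M\|_2$ by (4.2). Let $\operatorname{dist}$ denote the distance to the space of vectors constant on types. Then
$$\sigma K\operatorname{dist}(\hat v)\le|(M_d\hat w)_+-(\bar M\hat w)_+|\le\|M_d-\bar M\|_2\operatorname{dist}(\hat w).$$
The same holds with the vectors exchanged, so both distances vanish. This gives (5.1), where $\sigma\le N$ because no entry of $A$ exceeds one.

Now $p_j=\sum_\alpha\pi_\alpha v_\alpha$, summed over cluster $j$. The upper bound in (5.2) improves to
$$\sigma p_j\le N\big(q_j+\omega(q_{j-1}+q_{j+1})-dq_j^{\rm far}\big)_+. \tag{5.3}$$
In Case B, the inequalities $p_0,q_3>0$ now imply $d(q_2+q_3)<\omega q_1$ and $p_1<\omega p_2$. But then $\sigma p_1\ge\eta^2q_1/2$ and $\sigma p_2\le3N\omega q_1$, so $p_1>p_2$. This contradiction leaves only Case A. ∎

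From now on, put $x=v+w$ and $u=v-w$. Their restrictions to cluster $j$ are $x_j$ and $u_j$. The symbols $s_j,\ell_j,y,z,\dots$ denote coordinates of $x$, and $Y=\sum_{b\notin\xi^0}y_b$. By (5.1),
$$\sigma x\ge Ax. \tag{5.4}$$

**Lemma 8.** *If $x_5\ne0$, then $Y=0$.*

*Proof.* Otherwise the occupied clusters are $5,6,7$. Put $\Lambda=p_6+q_6$. By (5.2), both $p_6$ and $q_6$ are $\gtrsim\Lambda$.

If $q_7>2N^3\omega\Lambda$, then (5.3) gives successively $p_7-p_5>\omega\Lambda$, $q_5=0$ and $p_5=0$, which is false. The same argument applies to $p_7,p_5,q_5$. All four are therefore $O(\omega\Lambda)$.

By symmetry, suppose that $v_{y_b}>0$ for some $b\notin\xi^0$. Its row gives $\kappa\Sigma_6(w)\le q_7$, so $\Sigma_6(w)=O(\omega\Lambda)$. Thus $q_6$ comes almost entirely from the hub, and every ordinary variable of cluster $6$ satisfies $\sigma v_\alpha=q_6+O(\omega\Lambda)$. For the head of that cluster,
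$$\sigma w_s\ge(1-\kappa)v_s-\eta^2\Sigma_6(v)/\beta-O(\omega\Lambda)\ge\frac{q_6}{2\sigma}-O(\omega\Lambda).$$
Since $w_s\le\Sigma_6(w)$, we get $\Lambda\lesssim\omega\Lambda$, a contradiction. ∎

### 5.2 Bounds on $\sigma$

Call the first cluster of the occupied interval the *rear* cluster.

The rows of the twins of cluster $j+1$ differ only in their links. Therefore
$$0\le v_c-v_{c'}\le2\omega w_{\ell_j}/\sigma,\qquad0\le w_c-w_{c'}\le2\omega v_{\ell_j}/\sigma. \tag{5.5}$$
In particular, the links contribute a nonnegative amount to the row of every tail.

Let $R_j$ be the sum of $|A_{\alpha\alpha'}|(v_\alpha w_{\alpha'}+w_\alpha v_{\alpha'})$ over guards and far pairs with $\alpha$ in cluster $j$.

**Lemma 9.** *We have $\sigma<1$. If $\sigma\ge3/4$, then for every $j$,*
$$\tfrac12E_j(x_j)+\tfrac14|u_j|^2+2R_j\le(1-\sigma)|x_j|^2+\ell_{j-1}^2. \tag{5.6}$$

*Proof.* Assume $\sigma\ge3/4$. By (5.1),
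$$\sigma(|v_j|^2+|w_j|^2)=v_j^T(Aw)_j+w_j^T(Av)_j.$$
By (5.5), the links contribute at most $3\omega^2(\ell_j^2+\ell_{j-1}^2)$ to the right-hand side. Doubling the identity and expressing it in $x$ and $u$ gives
$$E_j(x_j)+u_j^T(\sigma I+A_{jj})u_j+2R_j\le(1-\sigma)|x_j|^2+6\omega^2(\ell_j^2+\ell_{j-1}^2).$$
Lemma 5 gives $6\omega^2\ell_j^2\le E_j(x_j)/2$. Together with (4.1), this proves (5.6). At the rear cluster, $\ell_{j-1}=0$ and $E_j(x_j)>0$, so $\sigma<1$. ∎

**Lemma 10.** *Suppose that $x_i\ne0$, that all clusters far from $i$ are unoccupied, and that $Y=0$ if $i=6$. Then $0<\delta^2s_i\le\ell_i\le\delta s_i$ and $1-\sigma\le4\kappa\delta^2$. Moreover,*
$$1-\sigma\le\kappa\varphi_i\delta^2\quad\text{if }i\le6,\qquad1-\sigma\le\kappa\varphi_7\delta^2+\kappa\delta\nu Y/s_7\quad\text{if }i=7. \tag{5.7}$$

*Proof.* The hub row of (5.4) reads $\sigma r\ge\eta^2r+\eta\Sigma_i$. Hence $r>0$ and $\beta r-\eta\Sigma_i\ge(1-\sigma)r>0$. The hub term of $E_i$ thus contributes positively to every ordinary row of $Ax$ in this cluster. By (5.4) and (5.5),
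$$\kappa(Q_ix_i)_\alpha>(1-\sigma)x_\alpha \tag{5.8}$$
for every chain variable $\alpha$. If $i=7$, this also holds for the variables $z$ and for $y_b$ with $b\in\xi^0$.

The chain rows of $Q_i$ have nonpositive off-diagonal entries, so all chain variables are positive. Put $\tilde e_1=\frac34e_1$ and $\tilde e_n=e_n$ for $n>1$. The first $k$ chain entries of $Q_ix_i$ are
$$-\tilde e_1,\quad2\tilde e_1-\tilde e_2,\quad\dots,\quad2\tilde e_{k-1}-\tilde e_k.$$
They are positive, so all $e_n$ are negative and $t_n\le2^{-n}s_i$. The same rows give $t_n\ge0.3\,t_{n-1}$ for $n<k$, and the tail row gives $\ell_i\ge t_{k-1}/(\nu+5)$. For $k$ large, this implies $\ell_i\ge\delta^2s_i$.

Sum (5.8) over $t_0,\dots,t_{k-1}$ with weights $2^{-n}$. The sum telescopes to give
$$(1-\sigma)s_i\le-2\kappa\delta e_k\le4\kappa\delta^2s_i.$$
If $i\le6$, adding the tail row with weight $\delta$ gives $(1-\sigma)s_i\le\kappa\delta\varphi_i\ell_i$.

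If $i=7$, add also the rows of $y$ with weights $\delta\xi^0$ and the rows of $z$ with weights $\delta L\xi^0\ge0$. The register terms and the terms containing $B$ cancel. What remains is
$$(1-\sigma)s_7\le\kappa\delta\big(\varphi_7\ell_7+(\xi^0)^T(C-\gamma\Psi)y\big)\le\kappa\delta(\varphi_7\ell_7+\nu Y).$$
Using $\ell_i\le\delta s_i$ yields (5.7). ∎

### 5.3 Every Nonzero Stationary Point Contains a Solution

**Theorem 3.** *The set $\{b:v_{y_b}>0\}$ is a terminal configuration, and $v_{y_b}\gtrsim\delta^3|v|$ for each of its members.*

*Proof.* Let $j$ be the rear cluster. If it were the only occupied cluster, Lemma 10 would give $\ell_j>0$. The row of the twin $c$ in cluster $j+1$ would then violate (5.4). So $x_{j+1}\ne0$.

By Lemmas 7 and 8, Lemma 10 applies to cluster $j+1$. In particular $1-\sigma\le4\kappa\delta^2$. Applying (5.6) and Lemma 5 to the rear cluster gives
$$s_j\ge\tfrac12|x_j|,\qquad\ell_j+|u_j|\lesssim\delta|x_j|,\qquad R_j\lesssim\delta^2|x_j|^2,\qquad E_j(x_j)\le8(1-\sigma)s_j^2. \tag{5.9}$$
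Both $v$ and $w$ are therefore at least $|x_j|/5$ at its head. If $j\le6$, Lemma 5 also gives
$$1-\sigma\ge\kappa\varphi_j\delta^2/16=2\kappa\varphi_{j+1}\delta^2. \tag{5.10}$$

*The cases $j\le5$.* Here (5.10) contradicts (5.7).

*The case $j=6$.* Now (5.7) and (5.10) give $Y\gtrsim\delta s_7>0$. The guards at the head give $R_6\ge\kappa Y|x_6|/5$, so $Y\lesssim\delta^2|x_6|$.

Since $Y>0$, some guarded $y$-row of $Aw$ or $Av$ is positive. This requires $|x_6|\lesssim|x_7|$, and hence $\ell_6\lesssim\delta|x_7|$. Then (5.6) and Lemma 5 for cluster $7$ give $s_7\ge|x_7|/2$. We obtain $\delta|x_7|\lesssim Y\lesssim\delta^2|x_7|$, a contradiction.

*The case $j=7$.* Only clusters $7,1,2$ can be occupied. Scale $v$ and $w$ so that $|x_7|=1$. We verify the hypotheses of Lemma 3 for $y/\ell_7$.

By (5.7) for cluster $1$, (5.9) and Lemma 5,
$$3(\ell_7-\delta s_7)^2+\tfrac12\sum_G(y(G)-\ell_7)^2\le8\varphi_1\delta^2s_7^2.$$
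Thus $\ell_7\ge\delta s_7/2\ge\delta/4$, and $|y(G)/\ell_7-1|\le8\sqrt{\varphi_1}<1/(8\nu)$.

Clusters $7$ and $2$ are far, so the bound on $R_7$ gives $|x_2|=O(\delta^2)$. Apply the inequality $(f_+-g_+)^T(f-g)\ge|f_+-g_+|^2$ to $f=Aw$ and $g=Av$. It gives $u^T(\sigma I+A)u\le0$. If $u'$ is the restriction of $u$ to clusters $7$ and $1$, then (4.1) yields $|u'|^2\lesssim\delta^2|u'|+\delta^4$. Hence $|u|=O(\delta^2)$.

It follows that $(\sigma x-Ax)_\alpha$, which is always nonnegative, is $O(\delta^2)$ whenever $x_\alpha>0$. Indeed, one of the equations in (5.1) then holds at $\alpha$ without the positive part.

The hub equations of cluster $7$ give $\beta r-\eta\Sigma_7=O(\delta^2)$. So every variable $\alpha$ among $y$ and $z$ satisfies
$$(Q_7x_7)_\alpha\ge-O(\delta^2),\qquad|(Q_7x_7)_\alpha|=O(\delta^2)\ \text{ if }x_\alpha>0. \tag{5.11}$$

The $z$-part of $Q_7x_7$ is $B(z-Ly)$. Where $z_\alpha=0$, we have $(z-Ly)_\alpha\le0$. Taking the inner product with $z-Ly$ and using (5.11) therefore gives $|z-Ly|^2\lesssim\delta^2|z-Ly|$. Thus $z=Ly+O(\delta^2)$, and
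$$(Q_7x_7)_{y_b}=y(G_b)-\ell_7+(Cy)_b-\gamma(\Psi y)_b+O(\delta^2).$$
After division by $\ell_7$, all errors are $O(\delta)$, hence at most $\gamma/8$.

By Lemma 3, the support of $y$ is a terminal configuration. On this support $y_b\ge\ell_7/2$. Since $|u|=O(\delta^2)$, also $v_{y_b}\gtrsim\delta$.

It remains to show that $|x_1|\lesssim\delta^{-2}$, and we may assume $|x_1|\ge1$. Then (5.6) and Lemma 5 give $s_1\ge|x_1|/2$, and Lemma 10 gives $\ell_1\ge\delta^2|x_1|/2$. The row of the twin $c$ of cluster $2$ in (5.4) gives $\omega\ell_1\lesssim|x_7|+|x_2|\lesssim1$, as required. ∎

*Proof of Theorem 1.* The upper bound is Theorem 2, after clearing the denominator of $d$.

For hardness, construct $M_d$ from an instance of LocalOpt. By Theorem 3, the nonzero rows of any nonzero stationary point identify a terminal configuration, and Lemma 2 gives a solution. This proves (b).

Among the rows of the types $y_b$, those in the configuration have norm $\gtrsim\delta^3$ and the others vanish. Accuracy $\epsilon=\delta^4$ distinguishes them, which proves (a). ∎

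**Corollary 1.** *The following tasks are PLS-hard.*

1. *Given a binary matrix, and a rank-two NMF whose first term is fixed at $\frac12\mathbf 1\mathbf 1^T$, find the support of a nonzero second term that is unchanged by both of its HALS updates.*
2. *Given a symmetric $\pm1$ matrix $M$ with a positive diagonal entry, find the support of a nonzero stationary point of $\min_{v\ge0}\|M-vv^T\|_F^2$.*

*Proof.* Take $d=1$. In the first task the residual is $M_1/2$, and the fixed points of the updates are described by (2.1). For the second, our matrix is symmetric and has ones in its diagonal hub blocks. A nonzero stationary point satisfies $|v|^2v=(Mv)_+$, which is (2.1) with $w=v$. ∎

**Remark.** By Lemma 1, it is also PLS-hard to satisfy (2.1) up to an exponentially small residual, with unit vectors and $\sigma\ge\epsilon$. An inverse-polynomial residual is easy to reach for $M_d$: the inequality in the proof of Theorem 2 shows that alternating updates reach it in polynomially many steps.

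## 6 Conclusion

For every fixed rational $d\ge1$, computing a nonzero stationary point of (NF-1d) to high accuracy is as hard as general local search. Unless all problems in PLS are solvable in polynomial time, no initialization, restart rule or acceleration of HALS or of the multiplicative updates does this in polynomial time on all graphs. Unless $\mathrm{PLS}=\mathrm{CLS}$, the task does not even reduce to finding an arbitrary KKT point of a quadratic program over a box.

These are worst-case statements about factorization rank one. Our proof does not cover $0<d<1$, and it does not locate the transition between constant penalties and the easy range $d>\max(m,n)-1$.

## References

[1] A. A. Ahmadi, J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.* 195, 2022.

[2] I. Anagnostides, I. Panageas, J. Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225, 2026.

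[3] G. Barbarino, N. Gillis, D. Sossa. Computing cone-constrained singular values of matrices. arXiv:2504.04069, 2025.

[4] A. Deligkas, M. Fasoulakis, S. D. Ioannidis. The complexity of KKT points of quadratic programs with polynomially-bounded coefficients. arXiv:2611.03945, 2026.

[5] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* 70, 2022.

[6] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

[7] A. Ghosh, A. Hollender. The complexity of symmetric bimatrix games with common payoffs. arXiv:2410.08031, 2024.

[8] N. Gillis, F. Glineur. Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225, 2008.

[9] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

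[10] D. S. Johnson, C. H. Papadimitriou, M. Yannakakis. How easy is local search? *J. Comput. System Sci.* 37, 1988.

[11] A. Kontogiannis, I. Panageas, V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

[12] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.* 19, 1990.

[13] A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

[14] S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.* 20, 2009.

[15] M. Waldschmidt. *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000.
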